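\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{times}

\begin{document}

\title{Exact Stability Conditions for Regularized Regression with General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}

\begin{abstract}
We study minimizers of
$\frac1N\sum_i V(f(x_i)-y_i)+\lambda\|f\|_\H^2$ over a reproducing
kernel Hilbert space $\H$. For the least squares loss, Rudin proved
convergence in the norm of $\H$ when $\lambda\to0$ and
$N\lambda^3\to\infty$, and remarked that other losses can be analyzed
similarly. For least squares the exponent 3 has since been lowered to
2. We show that for general losses it cannot be lowered. For bounded
noise with a bounded density, we find the necessary and sufficient
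condition on $\lambda$ for each loss that is monotone on either side
of zero, whether or not it is convex or continuous. The condition
$\liminf N\lambda^3>0$ is always sufficient, and it is necessary
exactly when $V$ has a jump. The condition $\liminf N\lambda^2>0$ is
always necessary, and it is sufficient exactly when $V$ has a locally
square integrable weak derivative. Every exponent in between occurs.
The main tool is a contraction inequality in which the Lipschitz
constant of the loss is replaced by the $L^2$ norm of its derivative.
\end{abstract}

{\small\noindent\textbf{keywords} statistical learning theory,
regularized regression, nonconvex loss, contraction inequality, RKHS}

\section{Introduction}

A regularized regression algorithm receives iid data
$(x_i,y_i)_{i=1,\dots,N}$, with positions $x_i\in\X\subset\R^n$ and
real labels $y_i$. It returns a function in a Reproducing Kernel
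Hilbert Space (RKHS) $\H$ that minimizes the average of a loss
$V(f(x_i)-y_i)$ plus the penalty $\lambda\|f\|_\H^2$. Rudin
\cite{Rudin} calls the algorithm stable if, as the penalty is removed,
its output converges in the norm of $\H$ to the function behind the
labels. Her Theorem 1 gives stability for $V(z)=z^2$ when
$\lambda_N\to0$ and $N\lambda_N^3\to\infty$, and she remarks that other
losses admit a similar analysis. We ask how far the condition
$N\lambda_N^3\to\infty$ can be weakened, and we answer the question
separately for each loss.

Later work makes the exponent 3 look like an artifact of the proof.
The condition $N\lambda_N^2\to\infty$ is enough for least squares by
the estimates of Smale and Zhou \cite{SZ}, and the same condition
governs convex Lipschitz losses \cite{SC}. Under further assumptions on
the kernel and the target, Fischer and Steinwart \cite{FS} give optimal
least squares rates in strong norms. Kalogridis \cite{Kal} gives rates
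for a broad class of convex losses, and existence of the minimizer for
continuous nonconvex ones. These convergence results do not cover
robust losses such as $|z|^p$ with $p<1$, or the tolerance loss
$\mathbf 1\{|z|>1\}$, which counts the badly fitted points. We shall
see that once such losses are allowed, 3 is the correct exponent.

The closest results for discontinuous losses concern uniform
convergence of the empirical risk. Over a Hilbert ball, margin bounds
have an error of order $1/(\gamma\sqrt N)$ at margin $\gamma$ when the
risk is of constant order; see Larsen and Schalburg \cite{LS} for the
tight form. Adding the probability $O(\gamma)$ of the margin band gives
the rate $N^{-1/4}$. For classes of sets with bracketing entropy
$\varepsilon^{-\alpha}$, $\alpha>1$, Dudley \cite{Dud} and, in sharp
form, Han \cite{Han} obtain the rate $N^{-1/(1+\alpha)}$. Formally, a
Hilbert ball has $\alpha=2$, so for a single jump the rate $N^{-1/3}$
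is to be expected up to logarithms. We prove a bound with no logarithms
and no entropy assumption that adapts to the loss, and we prove that it
marks the exact point at which the algorithm fails. To our knowledge
both results are new.

By a \emph{loss} we mean a lower semicontinuous function
$V:\R\to[0,\infty)$ that is nonincreasing on $(-\infty,0]$ and
nondecreasing on $[0,\infty)$, is continuous at 0 with $V(0)=0$, and
does not vanish identically on either half-line. Kernels $K$ are
measurable, satisfy $K(x,x)\le1$, and have a separable RKHS. A
\emph{problem} consists of a kernel, a distribution $\mu$ of $(x,y)$,
and a target $f_*\in\H$. We write $e=f_*(x)-y$ for the noise, and call
the problem \emph{admissible} for $V$ if:
\begin{description}
\item[(A1)] For some finite $b$ and $B$, we have $|e|\le b$, and given
$x$ the noise has a density bounded by $B$.
\item[(A2)] For almost every $x$, the function
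$s\mapsto\E[V(e+s)\,|\,x]$ has its only global minimum at $s=0$.
\item[(A3)] No nonzero element of $\H$ vanishes at almost every $x$.
\end{description}
Conditions (A2) and (A3) say that the risk identifies $f_*$. For least
squares, (A2) reads $f_*(x)=\E(y|x)$, and (A3) is also used in the proof
in \cite{Rudin}. The bound on the density is an additional assumption.

A \emph{schedule} is a positive sequence $\lambda_N\to0$. It is
\emph{stable for $V$} if the output $f_N$ of the algorithm below
satisfies $\|f_N-f_*\|_\H\to0$ in probability on every admissible
problem.

Our criterion uses one quantity attached to the loss. For $A>0$, let
$\nu_A$ be the variation measure $|dV|$ restricted to $(-A,A)$. A
dyadic interval is a set $[j2^k,(j+1)2^k)$ with $j,k\in\mathbb Z$. For
$t>0$ put
\[
r_A(t):=\sup\Big\{\sum_{I\in\mathcal I}|I|\,\nu_A(I)\;:\;
\sum_{I\in\mathcal I}|I|^3\le\frac1t\Big\},
\]
where $\mathcal I$ runs over finite families of disjoint dyadic
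intervals. The heuristic behind the cube is as follows. About $N|I|$
residuals lie next to an interval $I$. Moving them across $I$ lowers
the empirical risk by about $|I|\nu_A(I)$. If the kernel can move them
independently, this costs about $N|I|\cdot|I|^2$ in squared norm. So
$r_A(N)$ measures how much of the empirical risk a function of norm one
can remove by fitting noise.

\noindent\hrulefill\\
\textbf{Main Algorithm} (Regularized Regression with Loss $V$): Output
any minimizer $f_N\in\H$ of
\[
L_N(f):=\frac1N\sum_{i=1}^N V(f(x_i)-y_i)+\lambda_N\|f\|_\H^2 .
\]
\noindent\hrulefill

\begin{theorem}
A schedule is stable for $V$ if and only if
\[
r_A(N)=O(\lambda_N)\quad\text{for every }A>0 .
\]
Moreover, suppose that $\lambda_N=o(r_A(N))$ along an infinite set $S$
of sample sizes, for some $A$. Then there are a continuous translation
invariant kernel on $[0,1]$ and a truncated Gaussian noise law with the
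following property. For uniform positions, independent noise and every
$f_*\in\H$, the problem is admissible and $\|f_N\|_\H\to\infty$ in
probability along $S$. If $V$ is even, the noise can be taken symmetric,
so that $f_*(x)=\E(y|x)$.
\end{theorem}
\noindent\hrulefill

\begin{theorem}
The stable schedules have the following description.
\begin{description}
\item[(i)] The condition $\liminf N\lambda_N^3>0$ is sufficient for
every loss. It is necessary if and only if $V$ is discontinuous.
\item[(ii)] The condition $\liminf N\lambda_N^2>0$ is necessary for
every loss. It is sufficient if and only if $V$ is locally absolutely
continuous with $V'\in L^2_{\rm loc}(\R)$.
\item[(iii)] For $V(z)=|z|^p$, the necessary and sufficient condition is
\[
\begin{array}{ll}
\liminf N\lambda_N^{3/(1+p)}>0 &\quad\text{if }0<p<1/2,\\[2pt]
\liminf N\lambda_N^{2}/\log N>0 &\quad\text{if }p=1/2,\\[2pt]
\liminf N\lambda_N^{2}>0 &\quad\text{if }p>1/2.
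\end{array}
\]
\end{description}
\end{theorem}
\noindent\hrulefill

\begin{theorem}
Let $V$ be discontinuous. Fix a kernel on $[0,1]^n$ whose RKHS is the
Sobolev space $W^{s,2}$ with an equivalent norm, where $n/2<s<n$. A
schedule gives $\|f_N-f_*\|_\H\to0$ in probability on every admissible
problem with this kernel if and only if
\[
N\lambda_N^{1+n/s}\to\infty .
\]
\end{theorem}
\noindent\hrulefill\\

For the tolerance loss, then, the only possible improvement of the
condition $N\lambda_N^3\to\infty$ is to replace `tends to infinity' by
`stays away from zero'. The kernel in Theorem 1 is built from the
schedule, but Theorem 3 shows that standard kernels come arbitrarily
close to the exponent 3. The Laplace kernel $\exp(-\|x-x'\|)$ has
$s=(n+1)/2$ \cite{Wen}, so for $n\ge2$ its exponent is $3-2/(n+1)$.

Section 2 fixes notation and lists the standard facts that we use.
Sections 3, 4 and 5 prove the three theorems.

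\section{RKHS and Empirical Processes}

Write $K_x=K(x,\cdot)$. Since $h(x)=(h,K_x)_\H$, we have
$|h(x)|\le\|h\|_\H$, and weak convergence in $\H$ implies pointwise
convergence. If the Gram matrix $G=(K(x_i,x_j))$ is invertible, any
values $q\in\R^N$ can be interpolated at the $x_i$ by a function of
squared norm $q^TG^{-1}q$. By the Representer Theorem and lower
semicontinuity, $L_N$ has a minimizer. Our results hold for any choice
of it. Where measurability is in doubt, probabilities and expectations
are outer ones.

Let $\|h\|_\mu^2=\int h(x)^2d\mu$. The operator
$Th=\int h(x)K_x\,d\mu$ satisfies $(Th,h)_\H=\|h\|_\mu^2$, and its
eigenvalues $\tau_j\ge0$ have sum at most 1. For $R>0$ and
$0<\eta\le\infty$ put
\begin{align*}
\F(R,\eta)&:=\{h\in\H:\|h\|_\H\le R,\ \|h\|_\mu\le\eta\},\\
\theta(R,\eta)^2&:=\sum_j\min(R^2\tau_j,\eta^2).
\end{align*}
Then $\theta(R,\eta)\le R$, and $\theta(R,\eta)\to0$ as $\eta\to0$.

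We write $P$ for the mean under $\mu$ and $P_N$ for the sample mean.
For bounded functions $W$ on $\R$ and $h$ on $\X$, put
\[
Z_N^W(h):=(P_N-P)\big[W(e+h(x))-W(e)\big].
\]
The clipped loss is $V_A(z):=V(\max(-A,\min(z,A)))$. It satisfies
$V_A\le V$, and its variation measure is $\nu_A$. The symbol
$\|\cdot\|_2$ denotes the norm of $L^2(\R)$, and the $\sigma_i$ are
independent uniform signs. Constants $c,C$ may change from line to line.

\begin{itemize}
\item \emph{Symmetrization} \cite{VW}. For a finite class $\mathcal G$
of bounded functions containing 0,
$\E\max_{\mathcal G}|(P_N-P)g|\le\frac4N\E\max_{\mathcal G}\sum_i\sigma_ig(x_i,y_i)$.
\item \emph{Bernstein's maximal inequality} \cite{VW}. If $|g|\le a$ and
$Pg^2\le v$ for all $g$ in a finite class $\mathcal G$, and
$H=\log(2|\mathcal G|)$, then
$\E\max_{\mathcal G}|(P_N-P)g|\le C(\sqrt{vH/N}+aH/N)$.
\item \emph{The Hardy--Littlewood maximal theorem} \cite{Stein}. If $W$
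is Lipschitz and $W'\in L^2(\R)$, then
$W^*(z):=\sup_{u\ne z}|W(u)-W(z)|/|u-z|$ satisfies
$\|W^*\|_2\le C\|W'\|_2$ with an absolute constant $C$.
\item \emph{Entropy of Sobolev balls} \cite{BS}. For $s>n/2$ and
$0<\varepsilon\le1$, the unit ball of $W^{s,2}([0,1]^n)$ has an
$\varepsilon$-net in the supremum norm with at most
$\exp(C\varepsilon^{-n/s})$ elements, where $C$ depends on $n$ and $s$.
\end{itemize}

\section{Proof of Theorem 1}

Fix $A$ with $\nu_A\ne0$, and write $\nu=\nu_A$ and $r=r_A$. We begin
with the properties of $r$, using a stopping rule of
Calder\'on--Zygmund type \cite{Stein}.\\

\noindent\underline{def}\;\; For $\kappa>0$, a dyadic interval $I$ is
\emph{heavy} if $\nu(I)>\kappa|I|^2$. Let $\mathcal M_\kappa$ be the
family of maximal heavy intervals, and let
$Q(\kappa):=\sum_{I\in\mathcal M_\kappa}|I|^3$.\\

Heavy intervals have length less than $(\nu(\R)/\kappa)^{1/2}$, so each
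lies in a maximal one. The maximal ones are disjoint, and their parents
are not heavy. Hence
\begin{equation}\label{heavy}
\kappa|I|^2<\nu(I)\le4\kappa|I|^2\qquad(I\in\mathcal M_\kappa).
\end{equation}

\noindent\textbf{Lemma 1.1.} \textit{The function $r$ is positive and
nonincreasing, and for all $t,\kappa>0$ and $u\ge1$:}
\begin{description}
\item[(a)] $r(t)\le\nu(\R)\,t^{-1/3}$;
\item[(b)] $\frac12u^{-1/2}r(t)\le r(ut)\le2u^{-1/3}r(t)$;
\item[(c)] $r(t)\le\kappa/t+4\kappa Q(\kappa)$;
\item[(d)] $Q(2t\,r(t))\le1/t$.
\end{description}

\begin{proof}
Positivity and monotonicity are clear, and (a) holds because every
interval in a competing family has length at most $t^{-1/3}$.

Bisecting all the intervals of a family divides $\sum|I|^3$ by 4 and
$\sum|I|\nu(I)$ by 2. Thus $r(4t)\ge r(t)/2$. Replacing the intervals by
their parents, and keeping the maximal ones, multiplies $\sum|I|^3$ by
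at most 8 and $\sum|I|\nu(I)$ by at least 2. Thus $r(8t)\le r(t)/2$.
Iteration and monotonicity give (b).

In a family competing for $r(t)$, the intervals that are not heavy
contribute at most $\kappa\sum|I|^3\le\kappa/t$. The heavy ones inside a
given $J\in\mathcal M_\kappa$ contribute at most
$|J|\nu(J)\le4\kappa|J|^3$. This proves (c).

Finally let $\kappa=2t\,r(t)$, and suppose that a finite subfamily of
$\mathcal M_\kappa$ has $q:=\sum|I|^3>1/t$. By (\ref{heavy}) and (b),
\[
\kappa q<r(1/q)\le2\sqrt{tq}\;r(t)\le\kappa q .
\]
This contradiction proves (d). \qed
\end{proof}

\noindent\textbf{Sufficiency} The usual contraction inequality
\cite{LT} requires a Lipschitz constant that holds at all points at
once. The next lemma requires only a bound, in distribution, on the
slope seen from each fixed point. As in known proofs of contraction
inequalities (for example \cite{Mau}), we replace one coordinate at a
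time. The additional observation is that the slope is needed at just one
point, which is determined by the other coordinates. Pointwise slopes
are used for a different purpose, to define hypothesis classes, in
\cite{AGK}.\\

\noindent\textbf{Lemma 1.2.} \textit{Let $Y_1,\dots,Y_N$ be independent
continuous random functions on $\R$ with $\E Y_i(s)=0$ for all $s$. Let
$M\ge0$ be an integrable random variable such that, for all $i$, all
$s\in\R$ and all $u\ge0$,
\[
\Prob\Big\{\sup_{t\ne s}\frac{|Y_i(t)-Y_i(s)|}{|t-s|}>u\Big\}\le\Prob\{M>u\}.
\]
Let $M_i$ be independent copies of $M$, independent of the signs
$\sigma_i$. Then for every finite nonempty $\mathcal A\subset\R^N$,}
\[
\E\max_{a\in\mathcal A}\sum_iY_i(a_i)\le
2\,\E\max_{a\in\mathcal A}\sum_i\sigma_iM_ia_i .
\]

\begin{proof}
Take the $\sigma_i,M_i$ independent of the $Y_i$. We replace $Y_i(a_i)$
by $2\sigma_iM_ia_i$ for $i=1,\dots,N$ in turn, conditioning each time on
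all the other summands. It is therefore enough to show, for a
deterministic function $F$ on $\mathcal A$, that
\begin{equation}\label{onestep}
\E\max_a\,[F(a)+Y_i(a_i)]\le\E\max_a\,[F(a)+2\sigma_iM_ia_i].
\end{equation}
Let $a^0$ maximize $F$, put $s=a_i^0$, and define
\[
\psi(u):=\max_a\,[F(a)-F(a^0)+u(a_i-s)] .
\]
This function is convex and nonnegative, and $\psi(0)=0$. Hence
$\chi(u):=\frac12(\psi(2u)+\psi(-2u))$ is nondecreasing on $[0,\infty)$
and dominates both $\psi(u)$ and $\psi(-u)$. Let
$D=\sup_{t\ne s}|Y_i(t)-Y_i(s)|/|t-s|$. Since
$Y_i(a_i)\le Y_i(s)+D|a_i-s|$,
\[
\max_a\,[F(a)+Y_i(a_i)]\le F(a^0)+Y_i(s)+\chi(D).
\]
The point $s$ is not random. So the expectation of the right side is at
most
\[
F(a^0)+\E\chi(M_i)=F(a^0)+\E\psi(2\sigma_iM_i).
\]
This equals the right side of (\ref{onestep}), because
$\E\sigma_iM_is=0$. \qed
\end{proof}

\noindent\textbf{Lemma 1.3.} \textit{Assume (A1), and let $W$ be bounded
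and Lipschitz with $W'\in L^2(\R)$. With an absolute constant $C$,}
\[
\E\sup_{h\in\F(R,\eta)}|Z_N^W(h)|\le C\,\|W'\|_2\;\theta(R,\eta)\sqrt{B/N}.
\]

\begin{proof}
By continuity and separability, it is enough to bound the maximum over a
finite set $\F_0\subset\F(R,\eta)$ containing 0. Symmetrize and condition
on the positions. The functions $Y_i(s)=\sigma_i(W(e_i+s)-W(e_i))$ are
then independent and centered, and the slope of $Y_i$ seen from $s$ is
$W^*(e_i+s)$. By (A1), the hypothesis of Lemma 1.2 holds for the variable
$M$ defined by
\[
\Prob\{M>u\}=\min\big(1,\;B\,|\{z:W^*(z)>u\}|\big).
\]
Its law does not depend on the positions, and
$\E M^2\le B\|W^*\|_2^2\le CB\|W'\|_2^2$. Therefore
\[
\E\max_{\F_0}|Z_N^W(h)|\le\frac8N\,\E\max_{\F_0}\,(h,\xi)_\H,
\qquad \xi:=\sum_i\sigma_iM_iK_{x_i}.
\]
Put $T_0=R^{-2}+\eta^{-2}T$. On $\F(R,\eta)$ we have $(T_0h,h)_\H\le2$,
so $(h,\xi)_\H\le\sqrt2\,\|T_0^{-1/2}\xi\|_\H$. The lemma now follows
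from
\[
\E\|T_0^{-1/2}\xi\|_\H^2=N\,\E M^2\,\mathrm{tr}(T_0^{-1}T)
\le N\,\E M^2\,\theta(R,\eta)^2 .
\]
\qed
\end{proof}

To pass to a general loss, we enclose it between two piecewise linear
functions.\\

\noindent\textbf{Lemma 1.4.} \textit{Assume (A1). With an absolute
constant $C$,}
\[
\E\sup_{h\in\F(R,\eta)}|Z_N^{V_A}(h)|\le
CB\;r_A\!\left(\frac{BN}{\theta(R,\eta)^2}\right).
\]

\begin{proof}
Write $U=V_A$, $\theta=\theta(R,\eta)$, $t=BN/\theta^2$ and
$\kappa=2t\,r(t)$. Choose $k$ with $2^{-k}\nu(\R)\le r(t)$. Let
$\mathcal J$ consist of the members of $\mathcal M_\kappa$ of length at
least $2^{-k}$, together with those dyadic intervals of length $2^{-k}$
that meet $[-A,A]$ and lie in none of these. Then $\mathcal J$ is a finite
partition of an interval containing $[-A,A]$.

The added intervals are not heavy, so $\nu(I)\le4\kappa|I|^2$ for every
$I\in\mathcal J$. By Lemma 1.1(d) and the choice of $k$,
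\begin{equation}\label{sums}
\sum_{I\in\mathcal J}|I|\nu(I)\le2r(t),\qquad
\sum_{I\in\mathcal J}\frac{\nu(I)^2}{|I|}\le4\kappa\cdot2r(t)=16\,t\,r(t)^2 .
\end{equation}
Let $\bar U$ be the continuous function that equals the left limit of $U$
at each endpoint of the partition, is linear on each $I\in\mathcal J$,
and is constant on each of the two remaining half-lines. On $I$ we have
$|U-\bar U|\le\nu(I)$ and $|\bar U'|\le\nu(I)/|I|$, and on the half-lines
$U=\bar U$. Put
\[
w(z):=\max_{I\in\mathcal J}\ \nu(I)\Big(1-\frac{\mathrm{dist}(z,I)}{|I|}\Big)_+,
\qquad U^\pm:=\bar U\pm w .
\]
Then $U^-\le U\le U^+$. The term of $w$ indexed by $I$ has integral
$2|I|\nu(I)$, and its squared derivative has integral $2\nu(I)^2/|I|$. So
(\ref{sums}) gives
\[
\int w\le4r(t),\qquad\|(U^\pm)'\|_2\le10\sqrt t\;r(t).
\]
Both $U^+-U$ and $U-U^-$ lie between 0 and $2w$. Using $U^+$ for the upper
bound and $U^-$ for the lower bound, we get
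\[
|Z_N^U(h)|\le\max_\pm|Z_N^{U^\pm}(h)|+2Pw(e+h(x))+2P_Nw(e).
\]
By (A1), $Pw(e+h(x))\le4Br(t)$ for every $h$, and $\E P_Nw(e)\le4Br(t)$.
By Lemma 1.3, the expected supremum of the first term is at most
$C\theta\sqrt{Bt/N}\,r(t)=CB\,r(t)$. \qed
\end{proof}

The next lemma turns uniform bounds into stability. It uses weak
compactness, as in the theory of Tikhonov regularization \cite{EHN}, and
does not need convexity. For an admissible problem, put $h_N=f_N-f_*$,
$U=V_{2b+1}$, and
\[
\Delta_N(R,\eta):=\E\sup_{h\in\F(R,\eta)}|Z_N^U(h)| .
\]

\noindent\textbf{Lemma 1.5.} \textit{For every admissible problem and
every schedule:}
\begin{description}
\item[(a)] \textit{For all $R,\eta>0$,}
\[
\Prob\{\|h_N\|_\H\le R\ \text{ and }\ \max(\|h_N\|_\mu,|(f_*,h_N)_\H|)>\eta\}\to0 .
\]
\item[(b)] \textit{Suppose that $\Delta_N(R,\infty)\le C_0R\lambda_N$ for
all $N$ and all $R\ge1$, and that
$\lim_{\eta\to0}\limsup_N\Delta_N(R,\eta)/\lambda_N=0$ for each $R\ge1$.
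Then $\|h_N\|_\H\to0$ in probability.}
\end{description}

\begin{proof}
Let $\varphi_x(s)=\E[U(e+s)-U(e)\,|\,x]$. This function is bounded, and it
is continuous because $e$ has a density. For $0<|s|\le b+1$ the clipping
has no effect, so $\varphi_x(s)>0$ by (A2). For $|s|>b+1$ the same holds
by monotonicity of $U$. Hence
$\mathcal E(h):=\int\varphi_x(h(x))\,d\mu$ is nonnegative, and by (A3) it
vanishes only at $h=0$.

Suppose that $\|g_k\|_\H\le R$ and $\mathcal E(g_k)\to0$. By dominated
convergence, every weak subsequential limit $g$ has $\mathcal E(g)=0$. So
$g_k\to0$ weakly, and therefore $\|g_k\|_\mu\to0$ and $(f_*,g_k)_\H\to0$.
Thus on the ball of radius $R$, both $\|h\|_\mu$ and $|(f_*,h)_\H|$ are at
most $\eta$ whenever $\mathcal E(h)$ is below some positive threshold.

Since $U\le V$ and $U(e_i)=V(e_i)$, the inequality $L_N(f_N)\le L_N(f_*)$
gives
\begin{equation}\label{basic}
\mathcal E(h_N)+\lambda_N\big(\|h_N\|_\H^2+2(f_*,h_N)_\H\big)\le|Z_N^U(h_N)| .
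\end{equation}
When $\|h_N\|_\H\le R$, it follows that
\[
\mathcal E(h_N)\le\sup_{\F(R,\infty)}|Z_N^U|+2\lambda_NR\|f_*\|_\H .
\]
The right side tends to 0 in probability by Lemmas 1.4 and 1.1(a). This
proves (a).

For (b), let $R\ge\max(1,4\|f_*\|_\H)$. If $R<\|h_N\|_\H\le2R$, then
(\ref{basic}) gives $|Z_N^U(h_N)|\ge\lambda_NR^2/2$. By Markov's
inequality this event has probability at most $4C_0/R$. Summing over
$R,2R,4R,\dots$ gives $\Prob\{\|h_N\|_\H>R\}\le8C_0/R$. By (a) and
(\ref{basic}), for $0<2\eta<\varepsilon$,
\[
\limsup_N\Prob\{\|h_N\|_\H^2>\varepsilon\}\le\frac{8C_0}R+
\limsup_N\frac{\Delta_N(R,\eta)}{(\varepsilon-2\eta)\lambda_N}.
\]
Let $\eta\to0$ and then $R\to\infty$. \qed
\end{proof}

We can now prove sufficiency. Take $A=2b+1$, and increase $B$ if necessary
so that $B\ge1$. Lemmas 1.4 and 1.1(b) give
\begin{align*}
\Delta_N(R,\infty)&\le CBR\,r_A(N) &&\text{for }R\ge1,\\
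\Delta_N(R,\eta)&\le CB\,\theta(R,\eta)^{2/3}\,r_A(N) &&\text{when }\theta(R,\eta)\le1 .
\end{align*}
If $r_A(N)=O(\lambda_N)$, both hypotheses of Lemma 1.5(b) hold, and the
schedule is stable.\\

\noindent\textbf{Necessity} We first find a noise law satisfying (A2).\\

\noindent\textbf{Lemma 1.6.} \textit{There are arbitrarily large $b$ for
which a density $\rho(z)\propto\exp(\beta z-z^2)$ on $(-b,b)$, with a
suitable $\beta$, has the following property. The function
\[
\Phi(s):=\int\big(V(z+s)-V(z)\big)\rho(z)\,dz
\]
is positive for $s\ne0$, and $\Phi(s)=o(|s|)$ as $s\to0$. If $V$ is even,
one can take $\beta=0$.}

\begin{proof}
Take $b>1$ such that $V(\pm(b-1))>0$ and $V$ is continuous at $\pm b$. The
signed measure $dV$ is positive on $(0,\infty)$ and negative on
$(-\infty,0)$. It has no atom at 0, and it charges both $(0,b)$ and
$(-b,0)$. By the intermediate value theorem we can choose $\beta$ with
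$\int\rho\,dV=0$, and $\beta=0$ works for even $V$. By Fubini's theorem,
\[
\Phi(s)=\int_0^s\Psi(u)\,du,\qquad\Psi(u):=\int\rho(z-u)\,dV(z).
\]
We have $\Psi(0)=0$, and $\Psi$ is continuous at 0 because $dV$ has no
atoms at $\pm b$. Hence $\Phi(s)=o(|s|)$.

For $0<u<b$ put $q=\exp(-\beta u-u^2)$. Then $\rho(z-u)\le q\rho(z)$ for
$z<0$, while $\rho(z-u)\ge q\rho(z)$ for $z>0$, strictly on $(0,b)$. So
$\Psi(u)>q\Psi(0)=0$. For $u\ge b$ the integrand vanishes on $z<0$, so
$\Psi(u)\ge0$. Thus $\Phi(s)>0$ for $s>0$. Reflection gives the case $s<0$.
\qed
\end{proof}

If the condition of Theorem 1 fails, there are $A$ and an infinite set $S$
along which $\lambda_N/r(N)\to0$, where $r=r_A$. All limits below are taken
along $S$. Let $x$ be uniform on $[0,1]$. Let $e$ be independent of $x$,
with the density of Lemma 1.6 for some $b\ge A+3$, and let $\rho_0>0$ be
the infimum of that density on $(-b,b)$.

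\medskip\noindent\emph{The kernel.} After discarding finitely many $N$, we
can choose integers $m=m(N)\ge2$ tending to infinity so slowly that
\begin{equation}\label{mchoice}
24\cdot4^m\lambda_N\le r(N)\qquad\text{and}\qquad2^m\le N^{1/4}.
\end{equation}
Each value of $m$ occurs for finitely many $N$. So there are numbers
$s_j>0$ with $s_{m(N)}\le N^{-3}$ for every $N\in S$. Define
\[
K(x,x'):=\sum_{j\ge1}2^{-j}\big(1-|x-x'|/s_j\big)_+ .
\]
(Narrow spikes are also added to kernels in the study of benign
overfitting \cite{HHLS}.) Each summand is positive semidefinite, $K$ is
continuous, and $K(x,x)=1$. The elements of $\H$ are continuous, so (A3)
holds. For any $f_*\in\H$, the labels $y=f_*(x)-e$ therefore give an
admissible problem.

With probability at least $1-1/N$, all the positions are at least $s_m$
apart. In that case the Gram matrix dominates $2^{-m}$ times the identity.
So any values $q_1,\dots,q_N$ can be interpolated by some $g\in\H$ with
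\begin{equation}\label{interp}
\|g\|_\H^2\le2^m\sum_iq_i^2 .
\end{equation}

\medskip\noindent\emph{Moving the residuals.} Put $\kappa=2^{-m}N\,r(N)$.
By Lemma 1.1(b) and (\ref{mchoice}), $\kappa\to\infty$, so for large $N$
all heavy intervals have length at most 1. By Lemma 1.1(c),
$Q(\kappa)\ge(2^m-1)/(4N)>2^m/(8N)$. Hence there is a finite family
$\mathcal I\subset\mathcal M_\kappa$ such that
$Q:=\sum_{I\in\mathcal I}|I|^3$ satisfies
\begin{equation}\label{Qlarge}
NQ\ge2^m/8\to\infty,\qquad\kappa Q\ge r(N)/8 .
\end{equation}
Every dyadic interval lies in $[0,\infty)$ or in $(-\infty,0)$. For
$I\in\mathcal I$, let $I^+$ be the adjacent dyadic interval of the same
length on the side away from the origin. It lies in $[-A-2,A+2]$. Define
\begin{align*}
\ell(z)&:=\max\{|I|:I\in\mathcal I,\ z\in I^+\},\\
w(z)&:=\kappa\sum_{I\in\mathcal I}|I|\,\mathrm{dist}(z,\R\setminus I^+),
\end{align*}
with $\ell(z)=0$ if there is no such $I$. A point lies in at most one $I^+$
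of each length, and $\int\ell^2\le Q$. Summing geometric series gives
$w\le\frac23\kappa\ell^2$ and $|w'|\le2\kappa\ell$. Since $\ell\le1$, we
obtain
\begin{equation}\label{wbounds}
\int w=\kappa Q/4,\qquad\|w\|_2\le\kappa\sqrt Q,\qquad\|w'\|_2\le2\kappa\sqrt Q .
\end{equation}

Let $q(z)$ be the displacement that moves $z$ toward the origin by
$\min(2\ell(z),|z|)$. If $I$ attains the maximum defining $\ell(z)$, this
move carries $z$ across $I$, so it lowers $V$ by at least $\nu(I)$. By
(\ref{heavy}), for every $z$,
\[
V(z)-V(z+q(z))\ge\kappa\,\ell(z)^2 .
\]
Apply this to the residuals $z_i=f_N(x_i)-y_i=e_i+h_N(x_i)$, and let $g$
interpolate the values $q(z_i)$ as in (\ref{interp}). Since $f_N$ is a
minimizer and $\|f_N+g\|_\H^2\le2\|f_N\|_\H^2+2\|g\|_\H^2$,
\[
0\le L_N(f_N+g)-L_N(f_N)\le\lambda_N\|f_N\|_\H^2-
\big(\kappa-8\cdot2^mN\lambda_N\big)\frac1N\sum_i\ell(z_i)^2 .
\]
By (\ref{mchoice}), the factor in parentheses is at least $\frac23\kappa$.
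Hence, with probability at least $1-1/N$,
\begin{equation}\label{normlower}
\lambda_N\|f_N\|_\H^2\ge P_Nw(e+h_N(x)).
\end{equation}

\medskip\noindent\emph{The norm diverges.} Fix $R$. If $h\in\F(R,\frac12)$,
then $|h(x)|\le1$ with probability at least $3/4$. Since $b\ge A+3$,
\[
Pw(e+h(x))\ge\tfrac34\,\rho_0\int w=\tfrac3{16}\,\rho_0\kappa Q .
\]
The corresponding sample mean differs from this by
$Z_N^w(h)+(P_N-P)w(e)$. By Lemma 1.3 for the first term, the variance for
the second, and (\ref{wbounds}), the expected supremum of the absolute
difference is at most
\[
C(R+1)\,\kappa\sqrt{BQ/N}=C(R+1)\sqrt B\,\frac{\kappa Q}{\sqrt{NQ}} .
\]
By (\ref{Qlarge}) this is $o(\kappa Q)$. So with probability tending to 1,
every $h\in\F(R,\frac12)$ satisfies
\[
P_Nw(e+h(x))\ge\rho_0\kappa Q/8\ge\rho_0\,r(N)/64 .
\]
If in addition (\ref{normlower}) holds and $h_N\in\F(R,\frac12)$, then
\[
\lambda_N(R+\|f_*\|_\H)^2\ge\rho_0\,r(N)/64,
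\]
which is false for large $N\in S$. Thus $\Prob\{h_N\in\F(R,\frac12)\}\to0$,
and Lemma 1.5(a) gives $\Prob\{\|h_N\|_\H\le R\}\to0$. Since $R$ was
arbitrary, $\|f_N\|_\H\to\infty$ in probability along $S$. This completes
the proof of Theorem 1. \qed

\section{Proof of Theorem 2}

By Theorem 1, we only have to estimate $r_A$.\\

\noindent\textbf{Lemma 2.1.} \textit{Let $\nu$ be a finite measure with
bounded support, and define $r$ from $\nu$ as before.}
\begin{description}
\item[(a)] \textit{If $\nu$ has no atoms, then $r(N)=o(N^{-1/3})$.}
\item[(b)] \textit{If $\nu$ has a density $v\in L^2(\R)$, then
$r(N)\le\|v\|_2N^{-1/2}$.}
\item[(c)] \textit{Let $\mathcal J$ be a finite family of disjoint dyadic
intervals with $\nu(J)>0$, and put $\Sigma=\sum_J\nu(J)^2/|J|$. If
$\nu(J)\le\sqrt{N\Sigma}\,|J|^2$ for all $J\in\mathcal J$, then
$r(N)\ge\frac12\sqrt{\Sigma/N}$.}
\end{description}

\begin{proof}
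For a family with $\sum|I|^3\le1/N$, H\"older's inequality gives
\[
\sum|I|\nu(I)\le N^{-1/3}\Big(\sum\nu(I)^{3/2}\Big)^{2/3}
\le N^{-1/3}\,\nu(\R)^{2/3}\max_I\nu(I)^{1/3}.
\]
All the lengths are at most $N^{-1/3}$, so (a) follows. The Cauchy--Schwarz
inequality gives
\[
\sum|I|\nu(I)\le N^{-1/2}\Big(\sum\nu(I)^2/|I|\Big)^{1/2}\le N^{-1/2}\|v\|_2,
\]
which is (b). For (c), put $d_J=\nu(J)/(|J|\sqrt{N\Sigma})\le|J|$. Cut each
$J$ into equal dyadic intervals with length in $(d_J/2,d_J]$. The resulting
family has $\sum|I|^3\le\sum_J|J|d_J^2=1/N$, and
$\sum|I|\nu(I)\ge\frac12\sum_Jd_J\nu(J)=\frac12\sqrt{\Sigma/N}$. \qed
\end{proof}

\noindent\textbf{Part (i)} Sufficiency follows from Lemma 1.1(a). Suppose
that $V$ jumps at $z_0$, and take $A>|z_0|$. A single dyadic interval
containing $z_0$ shows that $r_A(N)\ge\frac12\nu_A(\{z_0\})N^{-1/3}$, so the
condition is necessary. If instead $V$ is continuous, put
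\[
\lambda_N=\sum_{A=1}^\infty\frac{2^{-A}\,r_A(N)}{1+\nu_A(\R)} .
\]
Lemmas 1.1(a) and 2.1(a) give $N\lambda_N^3\to0$ by dominated convergence.
Since $r_A$ is nondecreasing in $A$, this schedule is stable by Theorem 1.\\

\noindent\textbf{Part (ii)} For large $A$ we have $\nu_A\ne0$, and Lemma
1.1(b) gives $r_A(N)\ge\frac12r_A(1)N^{-1/2}$. So the condition is
necessary. It is sufficient for the stated losses by Lemma 2.1(b).

Conversely, suppose that $\lambda_N=N^{-1/2}$ is stable, and fix $A$. Any
fixed family $\mathcal J$ meets the hypothesis of Lemma 2.1(c) for large
$N$, so $\Sigma$ is bounded over all families. Hence the step functions
$\sum_{|J|=2^{-k}}\nu_A(J)|J|^{-1}\mathbf 1_J$ are bounded in $L^2(\R)$. As
$k\to\infty$ they converge to $\nu_A$ in the sense of distributions, so
$\nu_A$ has a density in $L^2(\R)$. This holds for every $A$, which gives
the stated regularity of $V$.\\

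\noindent\textbf{Part (iii)} The case $p>1/2$ is contained in (ii). For
$p\le1/2$, put $\gamma=N^{-1/3}$ and split $\nu_A$ into its parts on
$|z|\le\gamma$ and $|z|>\gamma$. The quantity $r$ is subadditive in the
measure, so the bounds of Lemmas 1.1(a) and 2.1(b) give
\[
r_A(N)\le2\gamma^{1+p}+N^{-1/2}\Big(2p^2\int_\gamma^Az^{2p-2}\,dz\Big)^{1/2}
\]
for large $N$. This is $O(N^{-(1+p)/3})$ if $p<1/2$, and
$O(\sqrt{\log N/N})$ if $p=1/2$.

For the lower bounds take $A=1$. If $p<1/2$, use the single dyadic interval
$[0,d)$ with $\gamma/2<d\le\gamma$. If $p=1/2$, use Lemma 2.1(c) with the
intervals $[2^{-k-1},2^{-k})$ for $0\le k\le\frac14\log_2N$. Each
contributes the same positive constant to $\Sigma$, and each has
$\nu_1(J)/|J|^2\le CN^{3/8}$. So the lemma applies for large $N$ and gives
$r_1(N)\ge c\sqrt{\log N/N}$. This completes the proof of Theorem 2. \qed

\section{Proof of Theorem 3}

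Put $\alpha=n/s\in(1,2)$ and $\gamma_N=N^{-1/(1+\alpha)}$. The condition of
the theorem is $\lambda_N/\gamma_N\to\infty$. The uniform bound needed here
is of the type proved in \cite{Dud,Han}. We include the argument to record
the dependence on $R$.\\

\noindent\textbf{Lemma 3.1.} \textit{For each admissible problem with this
kernel there is a constant $C$ such that
$\Delta_N(R,\infty)\le CR^{\alpha/(1+\alpha)}\gamma_N$ whenever $RN\ge1$.}

\begin{proof}
The clipped loss is the sum of two bounded monotone functions, so it is
enough to treat one such function $W$. By (A1), the difference
$W(e+h(x))-W(e+h'(x))$ has first and second absolute moments at most
$C\|h-h'\|_\infty$.

For $j\ge1$, take an $R2^{-j}$-net of $\F(R,\infty)$ in the supremum norm
with at most $\exp(C2^{j\alpha})$ elements. Let $h^{(j)}$ be a net point
nearest to $h$, and let $h^{(0)}=0$. For any $J\ge0$, monotonicity gives
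\[
|Z_N^W(h)|\le\max_\pm|Z_N^W(h^{(J)}\pm R2^{-J})|+CR2^{-J}.
\]
Telescope along $h^{(0)},\dots,h^{(J)},h^{(J)}\pm R2^{-J}$, and apply
Bernstein's maximal inequality to the increments at each level. This yields
\[
\E\sup_{\F(R,\infty)}|Z_N^W|\le
C\sum_{j=0}^J\Big(\sqrt{\frac{R\,2^{j(\alpha-1)}}N}+\frac{2^{j\alpha}}N\Big)+CR2^{-J}.
\]
Since $\alpha>1$, the sum is at most a constant times its last term. Choose
$2^J$ within a factor of 2 of $(RN)^{1/(1+\alpha)}$. \qed
\end{proof}

If $\lambda_N/\gamma_N\to\infty$, Lemma 3.1 verifies both hypotheses of Lemma
1.5(b), and convergence follows.

For the converse, suppose that $\lambda_N\le\Lambda\gamma_N$ for infinitely
many $N$, and consider only these $N$. After a reflection we may assume that
$V$ jumps at some $z_0>0$. Take $f_*=0$, uniform positions, and independent
noise from Lemma 1.6 with $b>z_0+1$. This problem is admissible. Let
$a\in(0,1)$ be a number to be fixed later. The constants below do not depend
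on $a$, provided that $N$ is large enough in terms of $a$.

Put $\gamma=a\gamma_N$ and $k=\lceil(N\gamma)^{1/n}\rceil$, so that
$k^n/(N\gamma)\to1$. Fix a smooth function $0\le\phi\le1$, compactly
supported in $(0,1)^n$ and equal to 1 on a set of volume at least $1/2$.
Divide the cube into $k^n$ equal cubes, and let $\phi_j$ be the rescaled copy
of $\phi$ in the $j$th one. Any sum $g$ of distinct $\phi_j$ has norm at most
1 in $L^2(\R^n)$ and at most $Ck^n$ in $W^{n,2}(\R^n)$. Interpolation gives
$\|g\|_\H\le Ck^s$, and so
\begin{equation}\label{bumps}
\|\gamma g\|_\H\le C\gamma(N\gamma)^{1/\alpha}=Ca^{1+1/\alpha}.
\end{equation}

The gain from subtracting the $j$th bump is
\[
\Gamma_j:=\sum_i\xi_{ij},\qquad\xi_{ij}:=V(e_i)-V(e_i-\gamma\phi_j(x_i)).
\]
For fixed $j$ the $\xi_{ij}$ are iid and bounded by a constant, and
$\E|\xi_{ij}|\le C\gamma k^{-n}\le C/N$. By Lemma 1.6, $\E\xi_{ij}=o(1/N)$. If
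$\phi_j(x_i)=1$ and $z_0<e_i<z_0+\gamma$, then $\xi_{ij}$ is at least the size
of the jump, so $\E\xi_{ij}^2\ge c/N$. Consequently
\[
\E\Gamma_j=o(1),\qquad\E\Gamma_j^2\ge c,\qquad\E\Gamma_j^4\le C .
\]
By H\"older's inequality $\E|\Gamma_j|\ge c$, and hence $\E(\Gamma_j)_+\ge c$.
So $X:=\sum_j(\Gamma_j)_+$ has $\E X\ge ck^n$ and $\E X^2\le Ck^{2n}$. By the
Paley--Zygmund inequality, there are constants $c_1,p_0>0$ such that
$X\ge c_1N\gamma$ with probability at least $p_0$.

On that event take $f=-\gamma\sum_{j:\Gamma_j>0}\phi_j$. The bumps have disjoint
supports, so by (\ref{bumps}),
\[
L_N(0)-L_N(f_N)\ge L_N(0)-L_N(f)\ge\big(c_1a-C\Lambda a^{2+2/\alpha}\big)\gamma_N .
\]
Fix $a$ so small that the right side is at least $c_1a\gamma_N/2$. As in
(\ref{basic}), the left side is at most $|Z_N^U(f_N)|$. By Lemma 3.1 and
Markov's inequality, for each fixed $R>0$ and all large $N$,
\[
p_0\le\Prob\{\|f_N\|_\H>R\}+CR^{\alpha/(1+\alpha)}/a .
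\]
For small enough $R$ the last term is at most $p_0/2$. Thus $f_N$ does not
converge to $f_*=0$ in probability. This completes the proof of Theorem 3. \qed

\section{Conclusion}

We have determined the stable schedules for every loss that is monotone on
either side of zero. The exponent 3 in Rudin's condition is not optimal for
least squares, but it is the smallest exponent that works for all these
losses, and every loss with a jump needs it. The exponent 2 belongs exactly to
the losses with a locally square integrable weak derivative. Below the
threshold, the norm of the output can diverge. These statements concern global
minimizers and noise with a bounded density; we have not treated local search
or singular noise.

Two steps of the proof may be useful elsewhere. Lemma 1.2 applies to an
arbitrary class of predictors, and it allows randomness in the labels to take
the place of a Lipschitz assumption. Lemma 1.4 gives a dimension-free uniform
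convergence bound over an RKHS ball for each clipped loss, with no assumption on
the decay of the kernel's eigenvalues.

\end{document}
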